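\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\low}{\mathbb{L}}
\newcommand{\lat}{\mathbb{D}}
\newcommand{\parahead}[1]{\medskip\noindent\textbf{#1.}~}

\title{Natural Policy Gradient for Infinite-State Queueing MDPs\\ in Polynomially Many Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scheduling a queueing system is an average-cost Markov Decision Process (MDP) with infinitely many states, and the Natural Policy Gradient (NPG) algorithm underlies many of the learning methods applied to it. Grosof, Maguluri and Srikant gave a bound of $c_*/\sqrt T$ on the optimality gap of NPG after $T$ iterations, for every generalized switch with a static environment. Their constant $c_*$ is built from a worst-case hitting time, which can be exponential in the number of queues.

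For the same queueing systems, we prove a bound of $c/T$, where $c$ is an explicit polynomial in the number of queues, the inverse distance to capacity, and the other model parameters. We keep the NPG update, let the learning rate grow quadratically, and evaluate each policy over a growing random horizon with a Lyapunov function as terminal cost. No stable initial policy or state-dependent learning rate is needed. The result follows from a theorem for MDPs on general state spaces that makes no connectivity or mixing assumption. In that generality the change of evaluation matters: with the usual relative value function and polynomially bounded learning rates, NPG can need exponentially many iterations.
\end{abstract}

\section{Introduction}

Optimal scheduling policies are known for few queueing systems, so good policies are often sought numerically, using reinforcement learning methods descended from the Natural Policy Gradient (NPG) algorithm \cite{kakade}. Such methods are most needed when there are many queues or when the load is high. A convergence guarantee should therefore say how the number of iterations scales in these two regimes.

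Grosof, Maguluri and Srikant \cite{gms} began the analysis of NPG with unbounded queues. For the Generalized Switch with Static Environment (GSSE), their main theorem bounds the excess mean queue length after $T$ iterations by $c_*/\sqrt T$. Both $c_*$ and their learning rates depend on how long an arbitrary policy may take to travel between two given states with short queues. This quantity can be exponential in the number of queues, as we explain in Section~\ref{sec:challenges}. They leave open the improvement of this dependence, and the extension to uncountable state spaces. We address both questions.

\medskip\noindent\textbf{Main contributions:}
\begin{itemize}
\item In Theorem~\ref{thm:queue}, we prove that in every GSSE system, NPG with an \emph{anchored critic} comes within $\delta$ of the optimal mean queue length in $\mathrm{poly}/\delta$ iterations. The polynomial is explicit, and the number of service options enters only through its logarithm. The same holds for each higher moment of the queue length. To our knowledge, this is the first polynomial iteration bound for a policy gradient method on this class.
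\item In Theorem~\ref{thm:general}, we prove an $O((B+\ln m)/T)$ bound, with absolute constants, for MDPs with $m$ actions, unbounded costs and a Borel state space. Here $B$ bounds the transient cost of acting optimally. Nothing is assumed about other policies.
\item In Theorem~\ref{thm:lower}, we show that the usual critic admits no such bound. On a family of finite MDPs it needs $e^{\Omega(B)}$ iterations, for all state-independent learning rates in an exponentially wide range.
\item Our main queueing tool is a polynomial bound on the optimal relative value function and its increments. It comes from coupling the arrivals of two copies of the system, so that we never wait for the system to empty.
\end{itemize}

Like \cite{gms}, we count iterations with exact policy evaluation, and we do not claim that one iteration can be carried out efficiently. Our upper bounds concern the anchored critic. Whether the usual critic is also polynomial on GSSE systems remains open.

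The rest of the paper has the following parts:
\begin{itemize}
\item Section~\ref{sec:prior} reviews earlier results and the ideas that we borrow.
\item Section~\ref{sec:model} gives the model, the algorithm and our assumption.
\item Section~\ref{sec:results} states the results and outlines the proofs.
\item Section~\ref{sec:proofs} proves the upper bounds.
\item Section~\ref{sec:lower} proves the lower bound for the usual critic.
\end{itemize}

\section{Prior work}\label{sec:prior}

We discuss NPG on finite state spaces in Section~\ref{sec:prior-finite} and on infinite state spaces in Section~\ref{sec:prior-infinite}. Section~\ref{sec:prior-ideas} describes the origins of our techniques.

\subsection{NPG with finitely many states}\label{sec:prior-finite}

With discounting, NPG converges at rate $O(1/T)$ with a constant learning rate \cite{agarwal}, and geometrically with geometrically increasing learning rates \cite{xiao,nanda}. For average reward, Even-Dar et al.\ \cite{evendar} obtained $O(1/\sqrt T)$ under a uniform mixing time, and Murthy and Srikant \cite{ms} obtained $O(1/T)$. More recently, Arda and Eryilmaz \cite{arda} proved geometric rates for ergodic MDPs, and Lee and Ryu \cite{leeryu-pg} treated a clipped variant on multichain MDPs. The bounds in \cite{ms,arda,leeryu-pg} depend on worst-case ratios between the state distributions of different policies. With unbounded queues, such ratios are typically infinite.

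\subsection{Infinitely many states and queueing}\label{sec:prior-infinite}

The closest work is \cite{gms}, whose queueing model we adopt. Murthy et al.\ \cite{mgms} allow errors in policy evaluation, and obtain $O(1/\sqrt T)$ up to an error floor when all policies satisfy a common drift condition. Their constants contain the same kind of connectivity parameters as those of \cite{gms}. Wang et al.\ \cite{wang} study a zeroth-order method for scheduling in queueing networks. Gupta and Mahajan \cite{gupta} study policy gradient methods on general state spaces under discounting. Dai and Gluzman \cite{dai} show experimentally that proximal policy optimization works well on queueing networks, using discounting among other devices to reduce variance.

\subsection{Terminal costs, anchoring and coupling}\label{sec:prior-ideas}

Our critic is the expectation of the generalized advantage estimator of Schulman et al.\ \cite{gae}, with a fixed baseline. Random horizons with a terminal cost also appear in multi-step policy improvement \cite{efroni} and in heuristic-guided learning \cite{cheng}. Chen and Meyn \cite{chenmeyn} showed that value iteration started from a Lyapunov function produces stable policies.

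Our weights $k/(k+2)$ are those of Halpern's anchored iteration \cite{halpern}, which Lee and Ryu \cite{leeryu-vi} used to obtain an $O(1/T)$ rate for value iteration on finite average-reward MDPs; see also \cite{zurek}. Viewing NPG as a smoothed policy iteration on averaged value functions is the theme of Nanda and Chen \cite{nanda}. On the queueing side, we adapt Ornstein's coupling of random walks \cite{lindvall}, the vanishing discount method \cite{sennott}, and Hajek's drift argument \cite{hajek}.

\section{Model, Assumptions, and Algorithm}\label{sec:model}

We first fix notation for general MDPs and define the algorithm. We then describe the queueing model, its Lyapunov function, and the assumption behind our general theorem.

\subsection{Markov Decision Processes}

The state space $S$ is a standard Borel space. In state $s$, the available actions form a nonempty set $A_s\subseteq\{1,\dots,m\}$. Action $a$ incurs a cost $c(s,a)\in[0,\infty)$, and the next state has law $P(\cdot\mid s,a)$. All data and policies are measurable. Rewards bounded above, as in \cite{gms}, become such costs on subtracting them from their supremum.

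For a function $u$ of the state, a function $F$ of the state and action, and a stationary policy $\pi$, write
\[
Pu(s,a)=\int u(s')\,P(ds'\mid s,a),\qquad F(s,\pi)=\sum_a\pi(a\mid s)F(s,a).
\]
The average cost of a policy, and the optimal average cost, are
\[
J_\pi(s)=\limsup_{N\to\infty}\frac1N\,\E_{s,\pi}\sum_{t<N}c(s_t,a_t),\qquad J_*=\inf_{s,\pi}J_\pi(s).
\]
The infimum includes history-dependent policies. For the iterates $\pi_k$ of the algorithm, we write $J_k=\sup_sJ_{\pi_k}(s)$.

\subsection{NPG with an anchored critic}

Fix a function $f:S\to[0,\infty)$, called the \emph{anchor}, and horizons $1=H_0\le H_1\le\cdots$. Let $N_k$ be geometric on $\{1,2,\dots\}$ with mean $H_k$, independent of the trajectory. The anchored critic is
\begin{equation}\label{eq:critic}
Q_k(s,a)=\E_{\pi_k}\Big[\sum_{t<N_k}c(s_t,a_t)+f(s_{N_k})\ \Big|\ s_0=s,\ a_0=a\Big].
\end{equation}

\begin{algorithm}
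\caption{NPG with an anchored critic}\label{alg:npg}
\begin{algorithmic}
\State \textbf{Input:} anchor $f$, horizons $H_k$, learning rates $\eta_k>0$.
\State Let $\pi_0(\cdot\mid s)$ be uniform on $A_s$.
\For{$k=0,\dots,T-1$}
\State Evaluate $Q_k$ by \eqref{eq:critic}.
\State Set $\pi_{k+1}(a\mid s)\propto\pi_k(a\mid s)\exp(-\eta_kQ_k(s,a))$ in every state $s$.
\EndFor
\end{algorithmic}
\end{algorithm}

The update is that of \cite{gms}, with $e^{\eta_k}$ in place of their $\beta_s$. Their critic, which we call the \emph{usual critic}, is the relative value function of $\pi_k$. Up to an additive constant, \eqref{eq:critic} is the usual critic in a system that is reset to a fixed state with probability $1/H_k$ after each step, at a fee of $f$. We always measure performance in the original system, without resets.

We consider two schedules, each with a free parameter $\eta>0$:
\begin{align*}
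&\text{the \emph{growing schedule}:}&&H_k=(k+2)/2,&&\eta_k=\eta\,(k+1)(k+2);\\
&\text{the \emph{constant schedule}:}&&H_k=\sqrt T\ \text{ for }k\ge1,&&\eta_k=\eta.
\end{align*}
The growing schedule depends on neither $T$ nor the MDP.

\subsection{The Generalized Switch with Static Environment}\label{sec:gsse}

A GSSE system \cite{gms,stolyar} has $n$ queues and $m$ service options. Its state is the vector $q\in\Z_+^n$ of queue lengths, and $|q|=\sum_iq_i$. The cost is $c(q)=|q|^\alpha$ for a fixed $\alpha\ge1$. The case $\alpha=1$ is the mean queue length objective.

In each step the policy picks an option $j$. Queue $i$ is then offered $w_i^j$ services and receives $v_i$ arrivals. These variables take values in $\{0,\dots,\ell\}$, are mutually independent, and are drawn afresh in each step. Their means are $\mu_i^j$ and $\lambda_i$. We allow either order of events:
\[
q_i'=(q_i-w_i^j)^++v_i\quad\text{(service first)},\qquad q_i'=(q_i+v_i-w_i^j)^+\quad\text{(arrivals first)}.
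\]
Our bounds involve two further parameters.
\begin{itemize}
\item The \emph{slack} $\epsilon>0$: some probability vector $\nu$ satisfies $\sum_j\nu_j\mu_i^j\ge\lambda_i+\epsilon$ for every $i$.
\item The \emph{arrival randomness} $\theta>0$: for every $i$ there is an integer $b_i\ge1$ with $\Prob(v_i=0)\ge\theta$ and $\Prob(v_i=b_i)\ge\theta$.
\end{itemize}
Every system covered by \cite{gms} has such parameters. Their multiplicative slack times $\min_i\lambda_i$ is a valid $\epsilon$, and their first two non-triviality conditions give $\theta$. We do not need their other two conditions.

We make all $m$ options available in every state, so $J_*$ is at most the cost of the best non-idling policy, which is the benchmark in \cite{gms}. With service first, our results also hold if the algorithm is restricted to non-idling options.

\subsection{MaxWeight and the anchor}

For GSSE systems we take as anchor a multiple of the Lyapunov function of the MaxWeight policy \cite{te}:
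\begin{equation}\label{eq:anchor}
f(q)=\frac{2n^{\alpha-1}}{\epsilon}\sum_iq_i^{\alpha+1}.
\end{equation}
The uniform policy $\pi_0$ may be unstable. This causes no difficulty, because $H_0=1$ gives $Q_0=c+Pf$. The first iterate $\pi_1\propto\exp(-\eta_0Pf)$ softly minimizes the drift of $f$, so it is a randomized relative of MaxWeight.

\subsection{Assumptions}

Our general theorem has one assumption. It says that, from any state, one can achieve the optimal average cost with a transient overhead of at most $B$, apart from changes in $f$.

\begin{assumption}[Bounded transient cost]\label{ass:main}
The quantities $J_*$ and $Pf(s,a)$ are finite. There is a constant $B\ge0$ such that for each state $s$, some policy, possibly history-dependent, satisfies
\begin{equation}\label{eq:ass}
\E_s\Big[\sum_{t<N}c(s_t,a_t)+f(s_N)\Big]\le f(s)+NJ_*+B\qquad\text{for all }N\ge1.
\end{equation}
\end{assumption}

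For example, a finite weakly communicating MDP satisfies it with $f=0$ and $B$ equal to the span of an optimal relative value function.

\section{Results}\label{sec:results}

Our main result bounds the convergence of NPG on a GSSE system in terms of the model parameters alone. Throughout, $\log$ denotes the logarithm to base $2$.

\begin{theorem}\label{thm:queue}
For each $\alpha\ge1$ there is a constant $C_\alpha$, depending only on $\alpha$, with the following property. For any GSSE system with cost $|q|^\alpha$, let
\begin{equation}\label{eq:B}
K=\frac{n^\alpha\ell^2}{\theta\epsilon},\qquad B=C_\alpha\,(n\ell)^{2\alpha+2}K^{\alpha+3}(\log K)^{\alpha+1}.
\end{equation}
Then Algorithm~\ref{alg:npg}, with anchor \eqref{eq:anchor} and the growing schedule, satisfies
\[
J_T-J_*\le\frac{12B+6(\ln m)/\eta}{T+2}\qquad\text{for all }T\ge1.
\]
With the constant schedule, it satisfies $J_T-J_*\le(3B+(\ln m)/\eta)/\sqrt T$.
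\end{theorem}
\noindent\emph{The proof is in Section~\ref{sec:queue-proof}.}

\medskip
For mean queue length, with $\eta=1$, the first bound reads
\[
J_T-J_*=O\!\left(\frac1T\left(\frac{n^8\ell^{12}}{\theta^4\epsilon^4}\log^2\frac{n\ell^2}{\theta\epsilon}+\ln m\right)\right).
\]
As an example, take an $N\times N$ input-queued switch, $N\ge2$, with uniform Bernoulli arrivals at load $\rho\in[1/2,1)$. Here $n=N^2$, $\ell=1$, $m=N!$ and $\epsilon=(1-\rho)/N$, and we may take $\theta=1/(2N)$. The number of iterations is thus polynomial in $N$ and $1/(1-\rho)$.

Theorem~\ref{thm:queue} is an instance of the following general result.

\begin{theorem}\label{thm:general}
Under Assumption~\ref{ass:main}, Algorithm~\ref{alg:npg} is well defined, and for every $T\ge1$:
\begin{enumerate}
\item[(a)] with the growing schedule, $\displaystyle J_T-J_*\le\frac{12B+6(\ln m)/\eta}{T+2}$;
\item[(b)] with the constant schedule, $\displaystyle J_T-J_*\le\frac{J_*+2B+(\ln m)/\eta}{\sqrt T}$.
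\end{enumerate}
\end{theorem}
\noindent\emph{The proof is in Section~\ref{sec:general-proof}.}

\medskip
Appendix~\ref{app:compare} compares Assumption~\ref{ass:main} with the hypotheses of the general theorem of \cite{gms}. It follows from them if the cost has a finite second moment under the optimal policy.

Part (b) shows that the anchored critic alone removes the dependence on connectivity. The growing schedule then improves the rate. Our last result shows that the usual critic cannot match either bound.

\begin{theorem}\label{thm:lower}
Let $L\ge150$ be an integer, and let $B=2(L+1)$. There is an MDP with $L+2$ states, $2B$ actions and costs in $[0,B]$, satisfying Assumption~\ref{ass:main} with $f=0$, on which the following holds. Run NPG from the uniform policy with the usual critic and any state-independent learning rates $\eta_k\in[e^{-L/20},e^{L/20}]$. Then
\[
J_T-J_*\ge1\qquad\text{for all }T\le e^{L/20}.
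\]
\end{theorem}
\noindent\emph{The proof is in Section~\ref{sec:lower}.}

\subsection{Challenges}\label{sec:challenges}

The analysis in \cite{gms} bounds the relative value function of each iterate through the time it takes to reach the empty state. For this it fixes a threshold $|z|$ above the mean queue length of the initial policy. It assumes that, under every policy, each state with $|q|\le|z|$ reaches each other such state within $x_z$ steps with probability at least $p_z$. The ratio $x_z/p_z^2$ then enters $c_*$ and the learning rates. A path of $x_z$ steps visits at most $x_z+1$ states, so $(x_z+1)/p_z$ is at least the number of states with $|q|\le|z|$. This number is at least $2^n$ once $|z|\ge n$.

Sharper hitting-time estimates would not be enough. With service first, the system can be empty only after a step without arrivals. If each queue receives a job with probability $1/2$, then even the optimal policy needs at least $2^n$ steps on average to empty the system.

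There are thus two difficulties. First, an intermediate policy may mix very slowly. Its relative value function can then be enormous, and a single update can suppress the optimal action for exponentially many iterations. This is the mechanism of Theorem~\ref{thm:lower}. Second, limiting the horizon introduces a bias, and we must bound that bias without any usable regeneration time.

\subsection{Proof sketch}

Let $U_k$ be the state value function of the anchored critic.

\parahead{Step 0: Stability} A bound $U_k\le f+H_k\rho$ is a drift inequality for $\pi_k$, and it gives $J_k\le\rho$ (Lemma~\ref{lem:cert}).

\parahead{Step 1: One update} Such a bound survives an NPG update together with an increase in the horizon (Lemma~\ref{lem:step}).

\parahead{Step 2: The general result} The growing schedule is chosen so that a weighted sum of $U_1,\dots,U_k$ obeys an undiscounted dynamic programming inequality in $k$. We unroll it along the policy of Assumption~\ref{ass:main}. The error from lengthening the horizon returns with a factor of $5/6$, which closes an induction.

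\parahead{Step 3: Coupling} To verify Assumption~\ref{ass:main} for GSSE systems, we compare two copies of the system, one with extra jobs. We couple their arrivals so that the excess is a martingale. The excess then vanishes before it doubles with probability at least $1/2$, whatever the number of queues (Lemma~\ref{lem:couple}).

\parahead{Step 4: Optimal relative value} Repeating the coupling bounds the optimal relative value function $h$ and its increments (Lemma~\ref{lem:h}).

\parahead{Step 5: The queueing result} A suitable root of $h$ has bounded jumps and negative drift under the optimal policy. This bounds $\E f(q_N)$ uniformly in $N$ (Lemma~\ref{lem:moment}) and gives \eqref{eq:B}.

\section{Proofs}\label{sec:proofs}

After three background lemmas, Steps 0--2 prove Theorem~\ref{thm:general}. Steps 3--5 then verify its assumption for GSSE systems.

\subsection{Background lemmas}

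The first lemma is a standard property of exponential weights, and the other two concern Assumption~\ref{ass:main}. All three are proved in Appendix~\ref{app:background}.

\begin{lemma}\label{lem:update}
If $Q_0,\dots,Q_k$ are finite, then for all $s$ and all $a\in A_s$,
\[
Q_k(s,\pi_{k+1})\le Q_k(s,\pi_k),\qquad \sum_{j=0}^k\eta_jQ_j(s,\pi_{j+1})\le\sum_{j=0}^k\eta_jQ_j(s,a)+\ln m.
\]
\end{lemma}

\begin{lemma}\label{lem:weights}
If $W_0\ge W_1\ge\dots\ge W_T=0$, then the policy in \eqref{eq:ass} satisfies
\[
\E_s\sum_{t<T}\big[W_t\,c(s_t,a_t)+(W_t-W_{t+1})f(s_{t+1})\big]\le W_0\,(f(s)+B)+J_*\sum_{t<T}W_t.
\]
\end{lemma}

\begin{lemma}\label{lem:local}
Let $\low\subseteq S$ and $B\ge0$, and let $\pi,\pi'$ be stationary policies. Suppose that $c(s,\pi)+Pf(s,\pi)\le f(s)$ for $s\notin\low$, and that
\[
\E_{s,\pi'}\Big[\sum_{t<N}c(s_t,a_t)+f(s_N)\Big]\le NJ_*+B\qquad\text{for }s\in\low,\ N\ge1.
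\]
Then from every state some policy satisfies \eqref{eq:ass}.
\end{lemma}

\subsection{Step 0: Stability}

Let $\gamma_k=1-1/H_k$. Define $U_k=Q_k(\cdot,\pi_k)$ for $k\ge1$, and $U_0=Q_0(\cdot,\pi_1)$. Conditioning on whether $N_k=1$ gives
\begin{equation}\label{eq:bellman}
Q_k=c+P\big[\gamma_kU_k+(1-\gamma_k)f\big].
\end{equation}
This also holds for $k=0$, since $\gamma_0=0$. For $k\ge1$, the function $U_k$ is the increasing limit of the iterates, starting from $0$, of the monotone map
\[
\mathcal T_ku=c(\cdot,\pi_k)+P\big[\gamma_ku+(1-\gamma_k)f\big](\cdot,\pi_k).
\]
In particular, if $u\ge0$ and $\mathcal T_ku\le u$, then $U_k\le u$.

\begin{lemma}\label{lem:cert}
If $k\ge1$ and $U_k\le f+H_k\rho$ for a constant $\rho$, then $J_k\le\rho$.
\end{lemma}
\begin{proof}
Let $u=\gamma_kU_k+(1-\gamma_k)f$, which is finite and nonnegative. By \eqref{eq:bellman},
\[
c(\cdot,\pi_k)+Pu(\cdot,\pi_k)=U_k=u+(U_k-f)/H_k\le u+\rho.
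\]
Iterating gives $\E_{s,\pi_k}\sum_{t<N}c(s_t,a_t)\le u(s)+N\rho$ for all $s$ and $N$.
\end{proof}

\subsection{Step 1: Bounding the change in value under one update}

\begin{lemma}\label{lem:step}
Let $k\ge0$ and $\rho\ge0$, and suppose that $U_k\le f+H_k\rho$. Then, with $\kappa=(H_{k+1}-H_k)\rho$,
\[
U_{k+1}\le Q_k(\cdot,\pi_{k+1})+\kappa\le U_k+\kappa\le f+H_{k+1}\rho.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:bellman}, $Q_k$ is finite. Let $Y=Q_k(\cdot,\pi_{k+1})$. We have $Y\le U_k$, by Lemma~\ref{lem:update} if $k\ge1$ and by definition if $k=0$. Therefore
\begin{align*}
\mathcal T_{k+1}(Y+\kappa)&\le\mathcal T_{k+1}U_k+\gamma_{k+1}\kappa\\
&=Y+(\gamma_{k+1}-\gamma_k)\,P[U_k-f](\cdot,\pi_{k+1})+\gamma_{k+1}\kappa\\
&\le Y+(\gamma_{k+1}-\gamma_k)H_k\rho+\gamma_{k+1}\kappa=Y+\kappa.
\end{align*}
The last equality holds because $(\gamma_{k+1}-\gamma_k)H_k\rho=\kappa/H_{k+1}$. Since $Y+\kappa\ge0$, we conclude that $U_{k+1}\le Y+\kappa$. The other two inequalities follow from $Y\le U_k$ and the hypothesis.
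\end{proof}

Lemma~\ref{lem:update} with $k=0$, followed by \eqref{eq:ass} with $N=1$, gives
\begin{equation}\label{eq:base}
U_0\le\min_a\,(c+Pf)(\cdot,a)+\frac{\ln m}{\eta_0}\le f+\rho_0,\qquad\text{where }\rho_0=J_*+B+\frac{\ln m}{\eta_0}.
\end{equation}
By Lemma~\ref{lem:step} and induction, $U_k\le f+H_k\rho_0$ for all $k$. So every $Q_k$ is finite and the algorithm is well defined. By Lemma~\ref{lem:cert}, every iterate after $\pi_0$ has finite average cost.

\subsection{Step 2: Proof of the general result}\label{sec:general-proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
Let $M=6B+3(\ln m)/\eta$. We show by induction on $T$ that
\begin{equation}\label{eq:ind}
U_T\le f+H_TJ_*+M.
\end{equation}
Lemma~\ref{lem:cert} then gives $J_T-J_*\le M/H_T$, which is the claim. The case $T=0$ follows from \eqref{eq:base}.

Let $T\ge1$, and assume \eqref{eq:ind} for all indices $j<T$. Lemma~\ref{lem:step} with $\rho=J_*+M/H_j$ gives
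\begin{equation}\label{eq:kappa}
U_{j+1}\le Q_j(\cdot,\pi_{j+1})+\kappa_j\le U_j+\kappa_j,\qquad\kappa_j=\frac{J_*}2+\frac M{j+2}\qquad(j<T).
\end{equation}
Set $\eta_{-1}=\Lambda_{-1}=0$, and define
\[
\Lambda_k=\sum_{j=0}^k\eta_j=\frac\eta3(k+1)(k+2)(k+3),\qquad Z_k=\sum_{j=1}^k\eta_{j-1}U_j.
\]
The growing schedule has $\gamma_j=j/(j+2)$, so $\eta_j\gamma_j=\eta_{j-1}$. Hence \eqref{eq:bellman} yields
\[
\sum_{j=0}^k\eta_jQ_j=\Lambda_kc+P[Z_k+\eta_kf].
\]
Combining this with \eqref{eq:kappa} and Lemma~\ref{lem:update}, we get, for $k<T$ and all $s,a$,
\begin{equation}\label{eq:dp}
Z_{k+1}(s)\le\Lambda_kc(s,a)+P[Z_k+\eta_kf](s,a)+\ln m+\sum_{j\le k}\eta_j\kappa_j.
\end{equation}

Follow the policy of Assumption~\ref{ass:main} from $s$, and apply \eqref{eq:dp} at time $t$ with $k=T-1-t$. All terms are nonnegative and $Z_0=0$, so we may chain these $T$ inequalities. The cost at time $t$ has weight $W_t=\Lambda_{T-1-t}$, and $f(s_{t+1})$ has weight $\eta_{T-1-t}=W_t-W_{t+1}$. Write $\Lambda=\Lambda_{T-1}$ and
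\[
\Sigma=\sum_{k<T}\Lambda_k=\sum_{j<T}(T-j)\eta_j=\frac{T+3}4\,\Lambda.
\]
Lemma~\ref{lem:weights} gives
\begin{equation}\label{eq:upper}
Z_T\le\Lambda(f+B)+\Sigma J_*+T\ln m+\sum_{j<T}(T-j)\eta_j\kappa_j.
\end{equation}
Next, \eqref{eq:kappa} implies $U_T\le U_{i+1}+\sum_{i<j<T}\kappa_j$ for $i<T$. Multiplying by $\eta_i$ and summing over $i$,
\begin{equation}\label{eq:lowerZ}
\Lambda U_T\le Z_T+\sum_{j<T}\Lambda_{j-1}\kappa_j.
\end{equation}

Substitute \eqref{eq:upper} into \eqref{eq:lowerZ} and expand $\kappa_j$. The coefficient of $J_*$ is
\[
\Sigma+\tfrac12\Sigma+\tfrac12(\Sigma-\Lambda)=\frac{T+2}2\,\Lambda=H_T\Lambda.
\]
The coefficient of $M$ is
\[
\eta\sum_{j<T}\Big[(T-j)(j+1)+\frac{j(j+1)}3\Big]=\eta\,\frac{T(T+1)(T+2)}6+\eta\,\frac{(T-1)T(T+1)}9\le\frac56\Lambda.
\]
Finally, $T/\Lambda\le1/(2\eta)$. Dividing by $\Lambda$, we obtain
\[
U_T\le f+H_TJ_*+B+\frac{\ln m}{2\eta}+\frac56M=f+H_TJ_*+M.\qedhere
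\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(b)]
Let $H=\sqrt T$ and $\gamma=1-1/H$, and now put $Z_k=U_1+\dots+U_k$. We apply Lemma~\ref{lem:step} with $\rho=\rho_0$. Its constant $\kappa$ is $(H-1)\rho_0$ for $k=0$, and is zero afterwards. Since $(\ln m)/\eta\le\rho_0$, the derivation of \eqref{eq:dp} now gives
\[
Z_{k+1}(s)\le(k+1)c(s,a)+P\big[\gamma Z_k+(k+1-\gamma k)f\big](s,a)+H\rho_0.
\]
Chain these inequalities as before. The weights are $W_t=\gamma^t(T-t)$, whose sum is at most $TH$. Lemma~\ref{lem:weights} gives
\[
Z_T\le T(f+B)+THJ_*+H^2\rho_0.
\]
As $U_1\ge\dots\ge U_T$, we have $U_T\le Z_T/T$. By Lemma~\ref{lem:cert}, $J_T-J_*\le B/H+H\rho_0/T=(B+\rho_0)/\sqrt T$.
\end{proof}

\subsection{Step 3: Coupling two copies of a GSSE system}

For the rest of this section, the MDP is a GSSE system and $f$ is given by \eqref{eq:anchor}. The letter $C$ denotes a constant that depends only on $\alpha$ and may change between occurrences. We begin with the standard drift bound, proved in Appendix~\ref{app:drift}.

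\begin{lemma}\label{lem:drift}
There is a constant $C_1\ge2$, depending only on $\alpha$, such that with $R=C_1n\ell^2/\epsilon$,
\[
\min_jPf(q,j)\le f(q)-2c(q)+R^\alpha\qquad\text{for all }q.
\]
\end{lemma}

Let $\pi^f$ be a policy attaining this minimum, and let $\low=\{q:|q|\le R\}$. Lemma~\ref{lem:drift} implies
\begin{equation}\label{eq:pif}
c(q)+Pf(q,\pi^f)\le f(q)\quad(q\notin\low),\qquad\E_{0,\pi^f}\sum_{t<N}c(q_t)\le NR^\alpha/2.
\end{equation}
Since $\theta\le1/2$ and $\epsilon\le\ell$, we also have
\begin{equation}\label{eq:sizes}
2n\ell\le\min(R,K),\qquad R/\theta\le C_1K,\qquad f(q)\le K|q|^{\alpha+1}/(n\ell).
\end{equation}

Fix a discount factor $\gamma\in(0,1)$, unrelated to the algorithm, and let $V(q)$ be the optimal discounted cost from $q$. It has polynomial growth, because $|q|$ changes by at most $n\ell$ per step. It is nondecreasing in each coordinate, by value iteration, because the cost and the transition maps are. Put $h=V-V(0)\ge0$ and $g=(1-\gamma)V(0)$. The Bellman equation and \eqref{eq:pif} give
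\begin{equation}\label{eq:opt}
h(q)+g=c(q)+\gamma\min_jPh(q,j),\qquad0\le g\le R^\alpha/2.
\end{equation}
Let $\omega=\max_{\low}h$. Following $\pi^f$ until the state enters $\low$, and acting optimally from then on, shows by \eqref{eq:pif} that
\begin{equation}\label{eq:hf}
h\le f+\omega.
\end{equation}

Let $\lat=b_1\Z_+\times\dots\times b_n\Z_+$. Rounding a vector of $\Z_+^n$ up to $\lat$ adds at most $n\ell$ to its norm. We measure the value of extra jobs by
\[
\Phi(y,d)=h(y+d)-h(y)\ge0,\qquad\varphi(r)=\max\{\Phi(y,d):y\in\low,\ d\in\lat,\ |d|\le r\}.
\]

Let $y_t$ evolve under a policy attaining the minimum in \eqref{eq:opt}, with arrival vectors $v_t$. Let $\tilde v_t$ be a second arrival vector that, given the past, has the same law as $v_t$ and is independent of the services. Put $D_{t+1}=D_t+\tilde v_t-v_t$, and suppose that $D_t\ge0$ for all $t$. If a system in state $y_t+D_t$ uses the same option and services as $y_t$, and receives arrivals $\tilde v_t$, then its next state is at most $y_{t+1}+D_{t+1}$. This holds for both orders of events. As $h$ is nondecreasing, \eqref{eq:opt} gives
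\[
\Phi(y_t,D_t)\le c(y_t+D_t)-c(y_t)+\gamma\,\E\big[\Phi(y_{t+1},D_{t+1})\mid\text{past}\big].
\]
Hence, for any stopping time $\sigma$,
\begin{equation}\label{eq:compare}
\Phi(y_0,D_0)\le\E\sum_{t<\sigma}\gamma^t\big(c(y_t+D_t)-c(y_t)\big)+\E\big[\Phi(y_\sigma,D_\sigma);\,\sigma<\infty\big].
\end{equation}
The passage to an unbounded $\sigma$ is justified by $\gamma<1$ and the polynomial growth of $h$.

\begin{lemma}\label{lem:couple}
Let $\ell\le r\le2R$, $y\in\low$ and $d\in\lat$ with $|d|\le r$. Then
\[
\Phi(y,d)\le\frac{Cr}R\big(h(y)+KR^{\alpha+1}\big)+\frac12\varphi(2r+\ell).
\]
\end{lemma}
\begin{proof}
Start from $(y_0,D_0)=(y,d)$. Let $\tau$ be the first time that $D_t=0$ or $|D_t|\ge2r$. At a time $t<\tau$, let $i$ be the first coordinate with $D_{t,i}>0$. Let the pair $(\tilde v_{t,i},v_{t,i})$ equal $(b_i,0)$ with probability $\theta$ and $(0,b_i)$ with probability $\theta$. Otherwise let its two entries be equal. By the definition of $\theta$, this can be done with the correct marginals. All other coordinates receive equal arrivals, drawn independently. From time $\tau$ on, let $\tilde v_t=v_t$.

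Then $D_t$ stays in $\lat$, and $|D_t|$ is a martingale with values in $[0,2r+\ell]\subseteq[0,3r]$. Before $\tau$, its increments have conditional variance at least $2\theta$. Optional stopping gives
\begin{equation}\label{eq:ruin}
\E\tau\le\frac{9r^2}{2\theta}\le\frac{18R^2}\theta,\qquad\Prob(D_\tau\ne0)\le\frac{|d|}{2r}\le\frac12.
\end{equation}
Apply \eqref{eq:compare} with $\sigma$ the first time $t\ge\tau$ at which $y_t\in\low$. Since $D_\sigma=D_\tau$, its last term is at most $\varphi(2r+\ell)/2$.

For the first term, $|D_t|\le3r\le6R$ gives
\[
c(y_t+D_t)-c(y_t)\le3\alpha r\,(|y_t|+6R)^{\alpha-1}\le\frac{Cr}R\big(c(y_t)+R^\alpha\big).
\]
We have $g\le R^\alpha/2$, and $c(y_t)>R^\alpha$ for $\tau\le t<\sigma$. So for all $t<\sigma$,
\[
c(y_t)+R^\alpha\le4\big(c(y_t)-g\big)+3R^\alpha\mathbf 1\{t<\tau\}.
\]
Telescoping \eqref{eq:opt} and using $h\ge0$ gives $\E\sum_{t<\sigma}\gamma^t(c(y_t)-g)\le h(y)$. With \eqref{eq:ruin} and \eqref{eq:sizes}, we conclude that
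\[
\E\sum_{t<\sigma}\gamma^t\big(c(y_t)+R^\alpha\big)\le4h(y)+54R^{\alpha+2}/\theta\le C\big(h(y)+KR^{\alpha+1}\big).\qedhere
\]
\end{proof}

\subsection{Step 4: Bounding the optimal relative value}

Write $\xi=1/(\alpha+1)$. The following bounds are uniform in $\gamma$.

\begin{lemma}\label{lem:h}
There is a constant $C_2\ge1$, depending only on $\alpha$, such that for all $q$, and all $d\in\Z_+^n$ with $|d|\le n\ell$,
\begin{align}
h(q)&\le C_2K\max(|q|,R)^{\alpha+1},\label{eq:growth}\\
h(q+d)-h(q)&\le Cn\ell\,\big(K^\xi h(q)^{1-\xi}+KR^\alpha\log K\big).\label{eq:incr}
\end{align}
\end{lemma}
\begin{proof}
Every state of $\low$ lies below some $d\in\lat$ with $|d|\le2R$. Apply Lemma~\ref{lem:couple} with $y=0$ and $r=2R$, and then \eqref{eq:hf} and \eqref{eq:sizes}:
\[
\omega\le CKR^{\alpha+1}+\tfrac12\max_{|q|\le6R}h(q)\le CKR^{\alpha+1}+\tfrac12\omega.
\]
Since $\omega$ is finite, $\omega\le CKR^{\alpha+1}$. Now \eqref{eq:growth} follows from \eqref{eq:hf} and \eqref{eq:sizes}.

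We next bound small increments on $\low$. With this bound on $\omega$, Lemma~\ref{lem:couple} becomes
\[
\varphi(r)\le CrKR^\alpha+\tfrac12\varphi(2r+\ell)\qquad(\ell\le r\le2R).
\]
Let $r_0=2n\ell$ and $r_{i+1}=2r_i+\ell$, so that $2^i\le r_i\le3n\ell\,2^i$. Let $I\ge1$ be the first index with $r_I>R$. Then $I\le C\log K$, $2^{-I}\le3n\ell/R$ and $r_I\le3R$. By \eqref{eq:growth}, $\varphi(r_I)\le CKR^{\alpha+1}$. Therefore
\begin{equation}\label{eq:phi}
\varphi(2n\ell)\le CKR^\alpha\sum_{i<I}2^{-i}r_i+2^{-I}\varphi(r_I)\le Cn\ell KR^\alpha\log K.
\end{equation}

Finally, take any $q$, and round $d$ up to $\bar d\in\lat$, so that $|\bar d|\le2n\ell\le R$. Apply \eqref{eq:compare} from $(q,\bar d)$, with identical arrivals and with $\sigma$ the first time that $y_t\in\low$. This gives
\begin{equation}\label{eq:far}
h(q+d)-h(q)\le\Phi(q,\bar d)\le Cn\ell\ \E\sum_{t<\sigma}\gamma^t|y_t|^{\alpha-1}+\varphi(2n\ell).
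\end{equation}
At a state $y\notin\low$, the minimizing option $j$ in \eqref{eq:opt} satisfies $0\le\gamma Ph(y,j)\le h(y)-|y|^\alpha/2$. Jensen's inequality, concavity and \eqref{eq:growth} then give
\[
\gamma P[h^{1-\xi}](y,j)\le\big(\gamma Ph(y,j)\big)^{1-\xi}\le h(y)^{1-\xi}-\frac{(1-\xi)|y|^\alpha}{2h(y)^\xi}\le h(y)^{1-\xi}-\frac{|y|^{\alpha-1}}{CK^\xi}.
\]
By telescoping, the expectation in \eqref{eq:far} is at most $CK^\xi h(q)^{1-\xi}$. Together with \eqref{eq:phi}, this proves \eqref{eq:incr}.
\end{proof}

By \eqref{eq:growth}, we can let $\gamma\uparrow1$ along a sequence on which $g$ converges and $h$ converges pointwise. From now on, $g$ and $h$ denote the limits. Each state has finitely many successors, so
\begin{equation}\label{eq:acoe}
h(q)+g=c(q)+\min_jPh(q,j).
\end{equation}
The limit $h$ is nonnegative and nondecreasing, and satisfies \eqref{eq:growth} and \eqref{eq:incr}. We still have $g\le R^\alpha/2$. We also have $g\le J_*$. Indeed, $V(0)\le V(q)$, and for every policy the upper limit of the Abel means of the costs is at most that of their Ces\`aro means. Let $\pi^*$ be a policy attaining the minimum in \eqref{eq:acoe}.

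\subsection{Step 5: Polynomial convergence on queueing MDPs}\label{sec:queue-proof}

\begin{lemma}\label{lem:moment}
For all $q\in\low$ and $N\ge0$,
\[
\E_{q,\pi^*}f(q_N)\le C(n\ell)^{2\alpha+2}K^{\alpha+3}(\log K)^{\alpha+1}.
\]
\end{lemma}
\begin{proof}
Define
\[
h_0=C_2K(R\log K)^{\alpha+1},\qquad z(q)=(h(q)+h_0)^\xi,\qquad z_0=(2h_0)^\xi.
\]

\emph{The jumps of $z$ are bounded.} Let $q$ and $q'$ differ by at most $\ell$ in each coordinate. Note that $KR^\alpha\log K\le K^\xi h_0^{1-\xi}$. Monotonicity and \eqref{eq:incr} with $d=(q'-q)^+$ therefore give
\[
h(q')-h(q)\le Cn\ell K^\xi(h(q)+h_0)^{1-\xi}.
\]
By concavity, $z(q')-z(q)\le\Delta:=Cn\ell K^\xi$. Exchanging $q$ and $q'$ shows that $|z(q')-z(q)|\le\Delta$.

\emph{The drift of $z$ is negative above $z_0$.} If $z(q)>z_0$, then $h(q)>h_0$. By \eqref{eq:growth}, this forces $|q|>R$ and $h(q)+h_0\le2C_2K|q|^{\alpha+1}$. By concavity and \eqref{eq:acoe},
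\[
Pz(q,\pi^*)-z(q)\le-\frac{\xi\,|q|^\alpha}{2\,(h(q)+h_0)^{1-\xi}}\le-\delta,\qquad\text{where }\delta:=\frac{1}{CK^{1-\xi}}.
\]
We choose the constants so that $\delta\le1\le\Delta$.

\emph{The tail of $z$ is exponential.} Let $u=\delta/(2\Delta^2)$ and $Y_t=\exp(u(z(q_t)-z_0))$. Then $u\Delta\le1/2$, and $Y_0\le1$ because $q_0\in\low$. If $z(q_t)>z_0$, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
\[
\E[Y_{t+1}\mid q_t]\le(1-u\delta+u^2\Delta^2)Y_t=(1-u\delta/2)Y_t.
\]
Otherwise $Y_{t+1}\le2$. So $\E Y_{t+1}\le(1-u\delta/2)\E Y_t+2$, and by induction
\[
\E Y_N\le\frac4{u\delta}=\frac{8\Delta^2}{\delta^2}\le CK^4.
\]
By Markov's inequality, $z(q_N)$ exceeds $z_0+(\ln(CK^4)+x)/u$ with probability at most $e^{-x}$. Since $1/u\le C(n\ell)^2K^{1+\xi}$ and $z_0\le CK^{1+\xi}\log K$, it follows that
\begin{equation}\label{eq:zmom}
\E\,z(q_N)^{\alpha+1}\le C(n\ell)^{2\alpha+2}K^{\alpha+2}(\log K)^{\alpha+1}.
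\end{equation}

\emph{The function $z$ controls $f$.} Start from any state $y$ with $|y|\ge2R$. At all times $t<|y|/(2n\ell)$, the total queue length is at least $|y|/2\ge R$, so the cost exceeds $g$ by at least $(|y|/2)^\alpha/2$. Telescoping \eqref{eq:acoe} over these times and using $h\ge0$ gives $h(y)\ge|y|^{\alpha+1}/(Cn\ell)$. By \eqref{eq:sizes}, $f(y)\le CKh(y)$. If instead $|y|<2R$, then $f(y)\le Ch_0$. Thus $f\le CKz^{\alpha+1}$ everywhere, and \eqref{eq:zmom} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:queue}]
Let $q\in\low$. By \eqref{eq:acoe}, \eqref{eq:growth} and Lemma~\ref{lem:moment},
\[
\E_{q,\pi^*}\Big[\sum_{t<N}c(q_t)+f(q_N)\Big]\le Ng+h(q)+\E_{q,\pi^*}f(q_N)\le NJ_*+B,
\]
with $B$ as in \eqref{eq:B} and $C_\alpha$ large enough. By \eqref{eq:pif}, Lemma~\ref{lem:local} applies with $\pi=\pi^f$ and $\pi'=\pi^*$. Also by \eqref{eq:pif}, $J_*\le R^\alpha/2\le B$ for large enough $C_\alpha$. Hence Assumption~\ref{ass:main} holds, and Theorem~\ref{thm:general} gives both bounds.
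\end{proof}

It remains to justify the remark on non-idling options in Section~\ref{sec:gsse}. With service first, an option that cannot serve any job present leads to $q+v$, which is at least the outcome of every other option. Since $f$ and $h$ are nondecreasing, $\pi^f$ and $\pi^*$ can be chosen non-idling. So Assumption~\ref{ass:main} holds for the restricted MDP with the same $B$.

\section{The Usual Critic Can Take Exponential Time}\label{sec:lower}

The example has a long cycle, which is optimal, and a trap, which is second best. NPG closes the exit from the trap before it learns to travel along the cycle. The relative value of the trap then becomes enormous, and one update nearly eliminates the action that completes the cycle.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We specify rewards; the cost of an action is $B$ minus its reward. The states are $0,1,\dots,L$ and a trap $\star$.
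\begin{itemize}
\item In a state $i<L$, \emph{advance} leads to $i+1$ and \emph{restart} leads to $0$. Both have reward $0$.
\item In state $L$, \emph{collect} leads to $0$ with reward $B$, and \emph{enter} leads to $\star$ with reward $0$.
\item In the trap, \emph{stay} leads to $\star$ and \emph{leave} leads to $0$. Both have reward $1$.
\end{itemize}
Outside the trap, each action has $B$ identical copies. The trap has one copy of \emph{leave} and $2B-1$ copies of \emph{stay}. The optimal average reward is $2$. From any state, leaving, advancing and collecting earns at least $B\lfloor(N-1)/(L+1)\rfloor\ge2N-B$ in $N$ steps. So Assumption~\ref{ass:main} holds with $f=0$. Let $\Gamma=e^{L/20}$, and note that $\Gamma\ge4B$. We show that the average reward $g_k$ of $\pi_k$ is at most $1$ for all $k\le\Gamma$.

Under $\pi_k$, let $x_{i,k}$, $y_k$ and $p_k$ be the probabilities of advancing in state $i$, collecting and leaving. Let $u_k=\prod_{i<L}x_{i,k}$. Initially $x_{i,0}=y_0=1/2$ and $p_0=1/(2B)$. Every iterate is irreducible. Let $V_k$ be its relative value function for rewards, with $V_k(0)=0$, and let $G_k=V_k(\star)$. The Poisson equation reads
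\begin{equation}\label{eq:poisson}
G_k=\frac{1-g_k}{p_k},\qquad V_k(L)=y_kB+(1-y_k)G_k-g_k,\qquad V_k(i)=x_{i,k}V_k(i+1)-g_k.
\end{equation}
Update $k$ adds $a_k:=\eta_kG_k$ to the log-odds of staying, $\eta_k(G_k-B)$ to the log-odds of entering, and $\eta_kV_k(i+1)$ to the log-odds of advancing in state $i$.

Let $t_k\ge1$ be the expected time spent outside the trap in one cycle from $0$ to $0$. By the renewal-reward theorem,
\[
1-g_k=\frac{t_k-u_ky_kB}{t_k+u_k(1-y_k)/p_k}.
\]
This has two consequences:
\begin{align}
u_ky_k\le1/B&\implies g_k\le1\text{ and }G_k\ge0,\label{eq:c1}\\
u_k\le1/(4B)&\implies G_k\ge\frac3{4(p_k+u_k)}.\label{eq:c2}
\end{align}

Let $k_0\le\infty$ be the first index with $a_{k_0}\ge\Gamma^3$. We claim that $u_k\le\Gamma^{-5}$ for all finite $k\le k_0$. This holds for $k=0$. Let $1\le k\le k_0$, and assume it for all $j<k$. Using \eqref{eq:c2} for $j=0,1,\dots,k-1$ in turn, we find that $p_j\le1/(2B)$ and $G_j\ge B$. Since $g_j\ge0$, \eqref{eq:poisson} then gives
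\[
V_j(i)\le G_j\prod_{i\le i'<L}x_{i',j}\qquad(j<k).
\]
Define comparison probabilities by $\bar x_{i,0}=1/2$, where update $j$ adds $a_j\bar u_{i+1,j}$ to the log-odds of $\bar x_{i,j}$, and $\bar u_{i,j}=\prod_{i\le i'<L}\bar x_{i',j}$. By induction, $\bar x_{i,j}\ge\max(x_{i,j},1/2)$ for $j\le k$.

The logarithm of a probability $x$ is a concave function of its log-odds, with slope $1-x$. So update $j$ raises $\ln\bar x_{i,j}$ by at most $a_j(\bar u_{i+1,j}-\bar u_{i,j})$. It also raises it by at most $-\ln\bar x_{i,j}$. Fix $i\in\{0,\dots,L\}$, and use the first bound in states below $i$ and the second in the others:
\[
\ln\bar u_{0,j+1}-\ln\bar u_{0,j}\le a_j(\bar u_{i,j}-\bar u_{0,j})-\ln\bar u_{i,j}.
\]
Taking $i=L$ bounds the right side by $a_j$. Alternatively, take the least $i$ with $\bar u_{i,j}\ge\Gamma^{-3}$. Then either $i=0$ or $\bar u_{i,j}\le2\Gamma^{-3}$. Since $a_j<\Gamma^3$, this bounds the right side by $2+3\ln\Gamma$.

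We must have $\sum_{j<k-1}a_j<5\ln\Gamma$. Otherwise $p_{k-1}\le\Gamma^{-5}$, and \eqref{eq:c2} would give $a_{k-1}\ge3\Gamma^4/8\ge\Gamma^3$, contradicting $k-1<k_0$. Use the bound $a_j$ for $j<k-1$, and the bound $2+3\ln\Gamma$ for $j=k-1$. As $L\ge150$,
\[
\ln u_k\le-L\ln2+8\ln\Gamma+2\le-5\ln\Gamma.
\]
This proves the claim. By \eqref{eq:c1}, $g_k\le1$ for all finite $k\le k_0$.

Suppose finally that $k_0$ is finite. The log-odds of entering are nonnegative at iteration $k_0$, because $G_j\ge B$ for $j<k_0$. Also $G_{k_0}\ge\Gamma^2\ge2B$. So after update $k_0$, these log-odds are at least $a_{k_0}/2\ge\Gamma^3/2$. Whenever they are at least $\Gamma^3/4$, we have $y_k\le1/B$. Then \eqref{eq:c1} shows that $g_k\le1$, and that the next update lowers them by at most $\Gamma B\le\Gamma^2/4$. Hence $g_k\le1$ for all $k\le k_0+1+\Gamma$.
\end{proof}

\section{Conclusion}

We have shown that NPG with an anchored critic optimizes every GSSE system at rate $O(1/T)$, with a constant that is polynomial in the size of the system and in the inverse distance to capacity. The general theorem behind this result holds on Borel state spaces, and depends on the dynamics only through the transient cost $B$.

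Several questions remain. We have not optimized the exponents, and for mean queue length heavy-traffic scaling suggests $\epsilon^{-3}$ in place of our $\epsilon^{-4}$. Our lower bound does not cover GSSE systems or state-dependent learning rates. For reinforcement learning, the next step is to allow sampled and approximate critics. The anchored critic is a natural starting point, since one trajectory of mean length $H_k$ gives an unbiased estimate of it.

\appendix

\section{Background Lemmas}\label{app:background}

\begin{proof}[Proof of Lemma~\ref{lem:update}]
Fix $s$, and let $F_j=-\ln\sum_a\pi_j(a\mid s)e^{-\eta_jQ_j(s,a)}$. The update says that
\[
\ln\frac{\pi_{j+1}(a\mid s)}{\pi_j(a\mid s)}=F_j-\eta_jQ_j(s,a).
\]
Average this identity under $\pi_{j+1}$ and under $\pi_j$. Since relative entropy is nonnegative,
\[
\eta_jQ_j(s,\pi_{j+1})\le F_j\le\eta_jQ_j(s,\pi_j).
\]
This gives the first claim. Summing the identity over $j\le k$, and using $\pi_{k+1}(a\mid s)/\pi_0(a\mid s)\le m$, gives $\sum_{j\le k}F_j\le\sum_{j\le k}\eta_jQ_j(s,a)+\ln m$. This gives the second.
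\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Multiply \eqref{eq:ass} by $W_{N-1}-W_N\ge0$ and sum over $N=1,\dots,T$. The cost at time $t$ receives weight $W_t$, and $\sum_NN(W_{N-1}-W_N)=\sum_{t<T}W_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Follow $\pi$ until the first time $\sigma\ge0$ at which the state is in $\low$, and follow $\pi'$ afterwards. The first hypothesis gives
\[
\E_s\Big[\sum_{t<\sigma\wedge N}c(s_t,a_t)+f(s_{\sigma\wedge N})\Big]\le f(s).
\]
On the event $\{\sigma<N\}$, the remaining costs together with $f(s_N)$ have conditional mean at most $NJ_*+B$. Since $f\ge0$, adding the two bounds gives \eqref{eq:ass}.
\end{proof}

\section{Comparison with the Assumptions of Grosof, Maguluri and Srikant}\label{app:compare}

Write $\underline c(s)=\min_ac(s,a)$. The setting and Assumptions 1 and 2 of \cite{gms} imply the following:
\begin{enumerate}
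\item[(i)] $S$ is countable, and $\{s:\underline c(s)\le x\}$ is finite for every $x$;
\item[(ii)] each state has finitely many successors;
\item[(iii)] every stationary policy is irreducible.
\end{enumerate}
Let $\pi$ be a positive recurrent stationary policy with finite average cost $J_\pi$. Its relative value function is $V_\pi(s)=\E_{s,\pi}\sum_{t<\tau}(c(s_t,a_t)-J_\pi)$, where $\tau$ is the hitting time of a reference state. It is finite and solves the Poisson equation. It is bounded below, because the summands are positive outside a finite set of states. We shift it so that $\inf V_\pi=0$.

\begin{lemma}
Assume (i)--(iii), and let $\pi$ be as above. Suppose that an optimal stationary policy $\pi^*$ has a stationary law $d_*$ with $\sum_sd_*(s)V_\pi(s)<\infty$. Then Assumption~\ref{ass:main} holds with $f=2V_\pi$ and a finite $B$.
\end{lemma}
\begin{proof}
By (ii), $Pf$ is finite. The Poisson equation gives $c(s,\pi)+Pf(s,\pi)-f(s)=2J_\pi-c(s,\pi)$. This is negative outside the finite set $\low=\{s:\underline c(s)\le2J_\pi\}$. Under $\pi^*$, the Poisson equation and stationarity give
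\[
\E_{s,\pi^*}\sum_{t<N}c(s_t,a_t)\le NJ_*+V_{\pi^*}(s),\qquad\E_{s,\pi^*}f(s_N)\le\frac1{d_*(s)}\sum_{s'}d_*(s')f(s').
\]
By (iii), $d_*(s)>0$. Take the maximum over $s\in\low$ and apply Lemma~\ref{lem:local}.
\end{proof}

Theorem 2 of \cite{gms} assumes an initial policy $\pi$ with $V_\pi=O(1+\underline c^{\,2})$. The lemma therefore applies whenever $\sum_sd_*(s)\underline c(s)^2<\infty$. This moment condition is not stated in \cite{gms}, but their argument appears to need it too. It uses a regret bound of order $\sqrt{TM}$ for rewards of range $M$, whereas the worst-case regret has order $M\sqrt T$, and their $M$ is quadratic in $\underline c$. For GSSE systems no such condition has to be assumed, because of Lemma~\ref{lem:moment}.

The same regret bound also requires initial action probabilities that are bounded below. A deterministic policy is a fixed point of the NPG update, so MaxWeight has to be randomized before it can serve as an initial policy. Algorithm~\ref{alg:npg} avoids this issue by starting from the uniform policy.

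\section{Queueing Lemmas}\label{app:drift}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
It suffices to prove the bound when the option $j$ is drawn from the distribution $\nu$ in the definition of the slack. Let $X_i=v_i-w_i^j$, so that $|X_i|\le\ell$ and $\E X_i\le-\epsilon$. Under either order of events, $q_i'\le\max((q_i+X_i)^+,\ell)$. Taylor's theorem for $x\mapsto(x^+)^{\alpha+1}$, together with $\ell^{\alpha+1}\le\ell^2(q_i+\ell)^{\alpha-1}$, gives
\[
\E\big[(q_i')^{\alpha+1}\big]-q_i^{\alpha+1}\le-2\epsilon q_i^\alpha+C\ell^2(q_i+\ell)^{\alpha-1}.
\]
Recall that $\ell\le\ell^2/\epsilon$. If $q_i$ exceeds a large enough constant multiple of $\ell^2/\epsilon$, the last term is at most $\epsilon q_i^\alpha$. Otherwise it is at most $C\epsilon(\ell^2/\epsilon)^\alpha$. In both cases,
\[
\E\big[(q_i')^{\alpha+1}\big]-q_i^{\alpha+1}\le-\epsilon q_i^\alpha+C\epsilon(\ell^2/\epsilon)^\alpha.
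\]
Sum over $i$, multiply by $2n^{\alpha-1}/\epsilon$, and use $n^{\alpha-1}\sum_iq_i^\alpha\ge|q|^\alpha$. This gives
\[
\E f(q')-f(q)\le-2|q|^\alpha+C(n\ell^2/\epsilon)^\alpha,
\]
and we take $C_1=\max(2,C^{1/\alpha})$.
\end{proof}

\end{document}
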